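# Optimal Error Bounds for Lifted Approximate Distributionally Robust RL

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler (KL) robust Bellman operator is nonlinear in the transition kernel, so it has no unbiased one-sample estimate. Wang and Zhang (2026) avoid this difficulty by lifting: they track two conditional moments of the next value and accept a bias proportional to the ambiguity radius $\delta$. We determine how accurate a lift can be. Among all operators built from the conditional expectations of $k$ fixed test functions, the smallest worst-case error in the robust optimal $Q$-function is
$$\Theta\!\left(\frac{\gamma\,\delta}{(1-\gamma)^2\,k^4}\right).$$
The constants are universal. The upper bound holds for all $\delta$, all discount factors $\gamma$ and all $k\ge2$, and the lower bound holds once $k^2\ge\delta/(1-\gamma)$. Natural designs do worse. For a single backup, the first $k$ moments achieve only order $\delta/k$, and translation-equivariant lifts achieve order $\delta/k^2$ up to logarithms. We also find the exact existence and uniqueness thresholds of the two-moment equation. Finally, we give a one-sample algorithm that reaches the optimal error band from a single trajectory at rate $n^{-1/2}$.

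## 1 Introduction

We study discounted Markov decision processes (MDPs) in which an adversary may replace each nominal transition law by any law within KL divergence $\delta$. The optimal $Q$-function solves
$$Q^*(s,a)=r(s,a)+\gamma\inf_{P:\,D_{\rm KL}(P\|P_0(\cdot|s,a))\le\delta}\mathbb E_P\Big[\max_b Q^*(X,b)\Big].$$
Distributionally robust reinforcement learning (DRRL) seeks $Q^*$ from samples of $P_0$. Ordinary Q-learning works because its backup is an expectation under $P_0$. The robust backup is not.

Wang and Zhang (2026) propose to approximate the backup by a function of finitely many expectations. Their choice is the mean of the next value minus $\sqrt{2\delta}$ times its standard deviation. Each of the two moments can be updated from one sample, and the adversary disappears from the algorithm. Under the condition $\gamma(1+\sqrt{2\delta})<1$, they prove a central limit theorem around the approximate fixed point. For rewards in $[0,1]$, their bound on its distance from $Q^*$ is in general of order $\delta/(1-\gamma)^2$. More data does not reduce this bias.

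We call a design of this kind a *lift*. Its test functions are fixed in advance and shared by all state-action pairs, so its statistics can be averaged online, merged across data sets, or fitted by regression. How far the approach can go depends on one question: **how many statistics does a lift need to reach a given accuracy?**

One might expect further terms of the expansion in $\sqrt\delta$ to give errors that are higher powers of $\delta$. Uniformly over models, this is false for every finite lift. Our main result, Theorem 1, shows that the optimal error stays linear in $\delta$ and decays as the inverse fourth power of the number of statistics. For small $\varepsilon$, accuracy $\varepsilon$ therefore takes
$$k\asymp\Big(\frac{\gamma\delta}{(1-\gamma)^2\varepsilon}\Big)^{1/4}$$
statistics per state-action pair. This number depends neither on the number of states nor on the smallest transition probability. The same test functions serve every radius, and the greedy policy is $\varepsilon$-optimal for the exact robust problem.

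Three further results complete the picture. Theorem 2 shows that moments have exponent 1 and translation-equivariant lifts have exponent 2, so an optimal lift must give up a basic symmetry of the robust backup. Theorem 3 gives the exact ranges of $(\delta,\gamma)$ in which the mean-variance equation is always solvable and always uniquely solvable, a question left open by Wang and Zhang. Theorem 4 shows that the optimal lift can be learned from a single trajectory with one sample per update.

### 1.1 Literature Review

**Distributionally robust reinforcement learning.** Robust dynamic programming is due to Iyengar (2005) and Nilim and El Ghaoui (2005). Model-free methods for KL ambiguity use several samples per update (S. Wang et al., 2023, 2024) or tune a dual variable for each state-action pair (Liang et al., 2023). Jiao and Li (2026) treat total variation from a single trajectory. Y. Wang et al. (2026) give recent sample complexity bounds for KL ambiguity, and Li (2026) shows that distribution-free estimation of one KL backup takes exponentially many samples. These works bound sampling error. We bound the approximation error that remains when expectations are known exactly. The closest result is the two-moment bound of Wang and Zhang (2026), which builds on the expansion of Lam (2016). Discretizing the dual variable, as Hau et al. (2023) do for the entropic value-at-risk, gives a backup error of order $\delta/k$ from $k$ exponential statistics when the radius is of order one. We know of no earlier lower bound over all lifts.

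**Finite summaries of distributions.** Distributional RL has studied which statistics of the return can be propagated or estimated without bias (Rowland et al., 2019; Wenliang et al., 2024; Cho et al., 2024). Moments are singled out in that setting, whereas here they are far from optimal. Megow et al. (2026) study linear sketches for a robust search problem.

**Approximation theory.** Our construction uses lattice sums of Gaussians, as in Maz'ya and Schmidt (2007), together with the Gaussian representation of exponentials that underlies positive random features (Choromanski et al., 2021). It folds distant locations into one statistic, in the spirit of Cormode and Muthukrishnan (2005). The lower bounds start from the null-space argument of information-based complexity (Traub et al., 1988). The annihilating product in Appendix C is a discrete version of a device from Müntz approximation (Luxemburg and Korevaar, 1971).

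## 2 KL-Robust MDPs and Their Dual Form

Let $\mathcal S$ and $\mathcal A$ be finite, and let $\mathcal Z=\mathcal S\times\mathcal A$. Fix $r:\mathcal Z\to[0,1]$, $\gamma\in(0,1)$ and $\delta>0$, and write $H=1/(1-\gamma)$. The letters $c$ and $C$ denote positive universal constants. A *law* is a finitely supported probability measure on $\mathbb R$. We write $\langle x\rangle$ for the point mass at $x$, and $Pf=\mathbb E_Pf(Y)$. Define
$$\rho(P)=\inf\{\mathbb E_QY:\ D_{\rm KL}(Q\|P)\le\delta\}.$$
As a functional of $Y$, $\rho$ is monotone and positively homogeneous, and it commutes with adding constants.

For $U:\mathcal Z\to\mathbb R$, let $v[U](s)=\max_aU(s,a)$. Let $P_z[U]$ be the law of $v[U](X)$ when $X\sim P_0(\cdot|z)$. The robust Bellman operator
$$\mathcal T[U](z)=r(z)+\gamma\rho(P_z[U])$$
is a monotone $\gamma$-contraction with fixed point $Q^*\in[0,H]^{\mathcal Z}$. For a deterministic policy $\pi$, replacing $v[U](s)$ by $U(s,\pi(s))$ defines $\mathcal T^\pi$, whose fixed point is the robust value $Q^\pi$.

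We use the standard duality formula (Iyengar, 2005):
$$\rho(P)=\sup_{\lambda>0}\big\{-\lambda\log\mathbb E_Pe^{-Y/\lambda}-\delta\lambda\big\}.\tag{2.1}$$
Put $G(t)=e^t-1-t$ and $G_\lambda(y)=\lambda G(y/\lambda)$, and define
$$J_P(u,\lambda)=u-\delta\lambda-\lambda\big(\mathbb E_Pe^{(u-Y)/\lambda}-1\big)=\mathbb E_P\big[Y-G_\lambda(u-Y)\big]-\delta\lambda .$$
Maximizing over $u$ recovers the bracket in (2.1), and the maximizer lies in the convex hull of the support of $P$. This gives the certainty-equivalent form (Ben-Tal and Teboulle, 2007)
$$\rho(P)=\sup_{u\in\mathbb R,\ \lambda>0}J_P(u,\lambda).\tag{2.2}$$

## 3 Approximate Bellman Equations Using Finite Lifts

**Definition 1.** A *lift of dimension $k$* is a pair of maps $\Phi:\mathbb R\to\mathbb R^k$ and $F:\mathbb R^k\to\mathbb R$. Its Bellman operator is
$$\mathcal R[U](z)=r(z)+\gamma F\big(P_z[U]\Phi\big).$$
Its *error* is the supremum of $\|U-Q^*\|_\infty$ over all finite MDPs and all fixed points $U$ of $\mathcal R$. The error is infinite if some MDP has no fixed point. Let $\mathcal E_k$ be the infimum of the error over lifts of dimension $k$.

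Both maps may depend on $(\delta,\gamma)$, and neither is required to be continuous. The mean-variance lift is $\Phi(y)=(y,y^2)$ with $F(m_1,m_2)=m_1-\sqrt{2\delta(m_2-m_1^2)_+}$.

### 3.1 The Optimal Error

**Theorem 1.** *Let $\delta>0$ and $\gamma\in(0,1)$.*

*(i) For each $k\ge2$ there is a lift of dimension $k$ such that $\Phi$ and $F$ are continuous, $\Phi$ does not depend on $\delta$, $0\le F\le H$, and*
$$\rho(P)-\frac{C\delta H}{k^4}\le F(P\Phi)\le\rho(P)\qquad\text{for every law $P$ on }[0,H].\tag{3.1}$$
*Its operator has a fixed point in every finite MDP. With $\varepsilon_k=C\gamma\delta H^2/k^4$, every fixed point $U$ and every policy $\pi$ greedy for $U$ satisfy*
$$Q^*-\varepsilon_k\le U\le Q^\pi\le Q^*.$$

*(ii) If $(k+2)^2\ge\delta H$, then*
$$\mathcal E_k\ge\frac{\gamma\delta H^2}{8^4\,(k+2)^4}.$$

*Consequently, for $0<\varepsilon<\gamma/(2^{16}\delta)$, the least $k\ge1$ with $\mathcal E_k\le\varepsilon$ is $\Theta\big(1+(\gamma\delta H^2/\varepsilon)^{1/4}\big)$.*

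The proof is given in Appendices A and B. The exponent has the following origin. An adversary with dual variable $\lambda=1/\theta$ reweights outcomes by $e^{-\theta y}$. As $\theta$ varies within a constant factor, these weights can isolate about $\sqrt\theta$ different rare outcomes. So $k$ statistics must miss one of them when $\theta\approx k^2$. Changing the probability of that outcome by a constant factor moves the backup by about $\delta/\theta^2=\delta/k^4$.

The upper bound has to handle $\theta$ as large as $k^4$. It can do so because, for large $\theta$, distant outcomes need to be resolved only coarsely.

**Remark 1.** Suppose the nominal kernel has rank $d$, so that $P_0(\cdot|z)=\sum_{i\le d}\varphi_i(z)\mu_i$. Every fixed point then has the form $U(z)=r(z)+\gamma F(W\varphi(z))$ with $W\in\mathbb R^{k\times d}$. Thus $kd$ parameters represent $Q^*$ to accuracy $\varepsilon_k$, although the ambiguity sets themselves have no low-rank structure.

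### 3.2 Moments and Translation-Equivariant Lifts

We compare restricted designs through the error of a single backup,
$$\mathrm{err}(\Phi,F)=\sup\{|F(P\Phi)-\rho(P)|:\ P\text{ a law on }[0,1]\}.$$
By (3.1) and scaling, unrestricted lifts achieve $C\delta/k^4$. Call a lift *equivariant* if $F(\mathbb E\Phi(Y+a))=F(\mathbb E\Phi(Y))+a$ for all finitely valued $Y$ and all $a\in\mathbb R$.

**Theorem 2.** *Let $k\ge2$ and $0<\delta\le1$.*

*(i) For $\Phi(y)=(y,\dots,y^k)$, we have $c\delta/k\le\inf_F\mathrm{err}(\Phi,F)\le C\delta/k$.*

*(ii) Over equivariant lifts of dimension $k$,*
$$\frac{c\,\delta}{k^2\log^4k}\le\inf\mathrm{err}(\Phi,F)\le\frac{C\delta}{k^2}.$$

*Moreover, for all $\delta>0$ and $\gamma\in(0,1)$, some lift of dimension $k$ has error at most $C\gamma\delta H^2/k^2$ and an operator that is a monotone $\gamma$-contraction in every MDP.*

The proof is given in Appendix C. Part (i) covers every higher-order cumulant expansion, however its terms are resummed. It is consistent with the expansion of Lam (2016), which concerns a fixed law as $\delta\to0$.

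### 3.3 Exact Thresholds for the Mean-Variance Lift

**Theorem 3.** *Consider the operator $\mathcal R$ of the mean-variance lift.*

*(i) It has exactly one fixed point in every finite MDP if and only if $\delta<(1-\gamma^2)/(2\gamma^2)$. In that range it is a contraction with modulus $\gamma\sqrt{1+2\delta}$.*

*(ii) It has at least one fixed point in every finite MDP if and only if $\delta<2(1-\gamma)/\gamma^2$.*

The proof is given in Appendix D. The sufficient condition of Wang and Zhang is $\delta<(1-\gamma)^2/(2\gamma^2)$, which is smaller by a factor of order $H$. At $\gamma=0.9$, their condition and the two thresholds are about $0.006$, $0.117$ and $0.247$. Their inventory example behaves well up to $\delta=0.5$, so that behavior depends on the instance.

## 4 A One-Sample Algorithm

The operator in Theorem 1 is not known to be a contraction, and its decoder $F$ may be badly conditioned. Neither fact prevents learning. An average of vectors $\Phi(y_i)$ is exactly the lift of the empirical law of the $y_i$. Hence (3.1) applies to every iterate along every sample path, and the contraction of $\mathcal T$ can be used instead.

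The KL backup is sensitive to low values of very small weight. The algorithm therefore discards old targets completely, keeping only the current and previous epochs.

**Assumption 1.** The data $Z_n=(X_n,A_n)$ come from one trajectory of $P_0$ under a stationary behavior policy, and $(Z_n)$ is irreducible on $\mathcal Z$.

**Algorithm 1 (Lifted Q-learning).** The inputs are the lift of Theorem 1(i) and a number $g\in(1,1/\gamma)$. For each $z$, keep a value $U(z)$, sums $S_{\rm old}(z),S_{\rm new}(z)\in\mathbb R^k$, and counts $N_{\rm old}(z),N_{\rm new}(z)$. All start at zero. Set $j=1$. On each transition from $z$ to $x$:

1. Add $\Phi(v[U](x))$ to $S_{\rm new}(z)$, and add 1 to $N_{\rm new}(z)$.
2. Set
$$U(z)\leftarrow r(z)+\gamma F\Big(\frac{S_{\rm old}(z)+S_{\rm new}(z)}{N_{\rm old}(z)+N_{\rm new}(z)}\Big).$$
3. If $\min_{z'}N_{\rm new}(z')\ge g^j$, end epoch $j$. Overwrite the old sums and counts with the new ones, reset the new ones to zero, and increase $j$ by 1.

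Each sample is used once, and the memory is $2k+3$ numbers per pair. The decoder constructed in Appendix A is a clipped supremum of explicit affine functions indexed by two scalars. It involves no optimization over transition laws.

## 5 Convergence

Let $U_n$ be the iterate after $n$ transitions. Measure its distance from the error band of Theorem 1 by
$$D(U)=\min\{d\ge0:\ Q^*-\varepsilon_k-d\le U\le Q^*+d\}.$$

**Theorem 4.** *Under Assumption 1, $D(U_n)\to0$ almost surely, and $D(U_n)=O_P(n^{-1/2})$ uniformly in $k$ and $\delta$. In particular,*
$$\|U_n-Q^*\|_\infty\le\frac{C\gamma\delta}{(1-\gamma)^2k^4}+O_P(n^{-1/2}).$$

The proof is given in Appendix E. It needs no bound on $\delta$, no unique greedy action and no lower bound on variances. The stochastic term depends on $\gamma$, $g$, the nominal kernel and the behavior policy.

## 6 Conclusion

We have determined the best accuracy of lifted KL-robust Bellman equations up to universal constants when $k^2\ge\delta/(1-\gamma)$. The bias cannot be removed with finitely many fixed statistics, but doubling their number divides its optimal order by sixteen.

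The results have three limitations. First, the lower bound concerns fixed test functions and uses transition probabilities that are exponentially small in $k^2$. It does not apply to methods that adapt a dual variable to each pair, and a particular model may be much easier. Second, the construction has large constants and assumes exact arithmetic, so we do not claim that it is practical for small $k$. Third, we prove contraction only at the rate $k^{-2}$. Whether the rate $k^{-4}$ is compatible with a unique fixed point and a central limit theorem remains open.

# Appendices

## A Proof of Theorem 1(i)

We first reduce the theorem to a problem about spaces of functions. We then construct the required space.

Let $h(t)=te^t-e^t+1=\int_0^tse^s\,ds$. Considering $t\ge0$, $-1\le t\le0$ and $t\le-1$ separately gives $h(t)\ge\min(t^2,1)/6$. Also $\partial_\lambda G_\lambda(y)=-h(y/\lambda)$, so $G_\lambda$ is nonincreasing in $\lambda$.

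### A.1 Reduction to a Two-Sided Approximation

Let $0<\eta\le1$. A linear space $E\subset C[0,1]$ containing the affine functions is *$\eta$-adequate* if, for every $u\in[0,1]$ and $\lambda\ge2\eta$, it contains a function $f_{u,\lambda}$ with
$$G_{\lambda+\eta}(u-x)\le f_{u,\lambda}(x)\le G_{\lambda-\eta}(u-x),\qquad x\in[0,1].\tag{A.1}$$
For example, $|2G(t)/t^2-1|\le|t|/2$ for $|t|\le1$. It follows that the quadratics are 1-adequate, with $f_{u,\lambda}(x)=(u-x)^2/(2\lambda)$.

**Lemma 1.** *An $\eta$-adequate space of dimension at most $k+1$ yields continuous maps $\Phi:[0,1]\to\mathbb R^k$ and $F:\mathbb R^k\to[0,1]$ such that $\rho(P)-3\delta\eta\le F(P\Phi)\le\rho(P)$ for all laws on $[0,1]$. The map $\Phi$ does not depend on $\delta$.*

*Proof.* Complete the constant function to a basis of $E$. Let $\Phi$ list the other basis functions, padded with zeros. Write $x-f_{u,\lambda}(x)=a_{u,\lambda}+b_{u,\lambda}\cdot\Phi(x)$ in this basis. Since $0\le f_{u,\lambda}\le G_\eta(1)$, the coefficients are bounded. Therefore
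$$F_0(m)=\sup_{u\in[0,1],\ \lambda\ge2\eta}\{a_{u,\lambda}+b_{u,\lambda}\cdot m-\delta(\lambda+\eta)\}$$
is finite and Lipschitz.

At $m=P\Phi$, (A.1) places the bracket between $J_P(u,\lambda-\eta)-2\delta\eta$ and $J_P(u,\lambda+\eta)$. Moreover, $J_P(u,\lambda_0+\eta)\ge J_P(u,\lambda_0)-\delta\eta$ for every $\lambda_0>0$. Taking $\lambda=\lambda_0+2\eta$ and using (2.2) proves the bounds for $F_0$. Clipping $F_0$ to $[0,1]$ preserves them. ∎

**Proposition 1.** *For every $\eta\in(0,1]$ there is an $\eta$-adequate space of dimension at most $C_0\eta^{-1/4}$, where $C_0$ is universal.*

*Proof of Theorem 1(i), given Proposition 1.* If $k+1\ge C_0$, take $\eta=(C_0/(k+1))^4$. Otherwise use the quadratics with $\eta=1$. Apply Lemma 1, rescale from $[0,1]$ to $[0,H]$, and extend $\Phi$ to $\mathbb R$ by clipping its argument. This proves (3.1).

The operator $\mathcal R$ is continuous and takes values in $[0,H]^{\mathcal Z}$, so Brouwer's theorem gives a fixed point. Any fixed point satisfies
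$$\mathcal T[U]-(1-\gamma)\varepsilon_k\le U\le\mathcal T[U]=\mathcal T^\pi[U].$$
The left inequality says $\mathcal T[U+\varepsilon_k]\le U+\varepsilon_k$, and iterating $\mathcal T$ gives $Q^*\le U+\varepsilon_k$. Iterating $\mathcal T^\pi$ in the right inequality gives $U\le Q^\pi\le Q^*$. ∎

### A.2 Three Approximation Lemmas

The first lemma says how accurately the exponential must be approximated. The permitted error in its logarithm grows linearly in the tail.

**Lemma 2.** *Let $\kappa=\eta/\lambda\le1/2$ and $t=y/\lambda$. Suppose a number $q$ satisfies either*

*(a) $|q-e^t|\le\kappa\min(t^2,1)/14$, or*

*(b) $t\ge3$, $q>0$ and $|\log q-t|\le\kappa t/3$.*

*Then $G_{\lambda+\eta}(y)\le\lambda(q-1-t)\le G_{\lambda-\eta}(y)$.*

*Proof.* Put $\ell(a)=ae^{t/a}-a+1$. The conclusion is equivalent to $\ell(1+\kappa)\le q\le\ell(1-\kappa)$. We have $\ell(1)=e^t$, and $-\ell'(a)=h(t/a)\ge\min(t^2,1)/14$ on $[1/2,3/2]$. This proves case (a). For $t\ge3$,
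$$\ell(1+\kappa)\le e^{\kappa+t-2\kappa t/3}\le e^{t-\kappa t/3},\qquad \ell(1-\kappa)\ge e^{-2\kappa+t+\kappa t}\ge e^{t+\kappa t/3}.$$
This proves case (b). ∎

**Lemma 3.** *Let $B$ be an integer with $e^{-B/2}\le\eta/100$. Let $p_B$ be the Taylor polynomial of $e^t$ at zero of degree $24B$. For $|t|\le3B$,*
$$|p_B(t)-e^t|\le e^{-21B}\min(t^2,1)\quad\text{and}\quad p_B'(t)>0.$$
*If $\lambda\ge2\eta$, $|y|\le1$ and $t=y/\lambda\in[-3B,3B]$, then $q=p_B(t)$ satisfies condition (a) of Lemma 2.*

*Proof.* Both $p_B$ and $p_B'$ differ from $e^t$ by at most $e^{|t|}|t|^{24B}/(24B)!$. Since $(3B)^{24B}/(24B)!\le(e/8)^{24B}\le e^{-24B}$, the first two claims follow. If $\lambda<2$, then $\kappa>\eta/2$ and $e^{-21B}\le\kappa/14$. If $\lambda\ge2$, then $|t|\le1/\lambda$, and the remainder is at most $e^{-B}t^2/\lambda\le\kappa t^2/14$. ∎

The next lemma approximates a whole family of exponentials in relative error, using a number of functions proportional to the square root of the range.

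**Lemma 4.** *Let $T\ge1$ and $0<\Delta\le T$. There is a space $\mathcal G(T,\Delta)\subset C(\mathbb R)$ of dimension at most*
$$C\sqrt T\,\min(\Delta^{-1/2},\Delta^{-1/6})$$
*with the following property. For each $s\in[0,1]$, it contains a positive function $\psi$ with $|\log\psi(\xi)-s\xi|\le\Delta$ on $[0,T]$.*

*Proof.* Put $x=\xi/T$ and $\sigma=sT$. For $a\ge T$ and $0<d\le1$, take the span of the functions $e^{-a(x-b)^2/2}$ with $b\in d\mathbb Z\cap[-1,3]$. Its dimension is at most $5/d$. Completing the square shows that it contains
$$e^{\sigma x}S(x+\sigma/a),\qquad\text{where }S(y)=\sum_be^{-a(y-b)^2/2}.$$
It suffices to make $\log S$ lie within $\Delta$ of a constant on $[0,2]$.

If $\Delta\ge2$, choose $a=T$ and $d=\sqrt{\Delta/T}$. The nearest lattice point and an integral comparison give
$$e^{-\Delta/8}\le S\le1+\sqrt{2\pi/\Delta}\le e^\Delta .$$

If $\Delta<2$, put $l=\log(16/\Delta)>2$, $a=T+8l$, $d=(al)^{-1/2}<1/2$ and $A=\sqrt{2\pi/a}/d$. By Poisson summation, the sum over all of $d\mathbb Z$ differs from $A$ by at most
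$$2A\sum_{m\ge1}e^{-2\pi^2m^2l}\le Ae^{-l}.$$
The omitted lattice points are at distance more than 1 from $y$. They contribute at most
$$d^{-1}\int_{|v|>1/2}e^{-av^2/2}\,dv\le2Ae^{-a/8}\le2Ae^{-l}.$$
Thus $|S/A-1|\le3\Delta/16<1/2$, and so $|\log(S/A)|\le\Delta$. Finally, $1/d\le3l\sqrt T\le C\sqrt T\Delta^{-1/6}$. ∎

### A.3 Proof of Proposition 1

We use a polynomial near $u$, and Lemma 4 on intervals of doubling length below $u$. The point $u$ is not known in advance, and providing separate functions for every location would cost too much. We therefore add widely separated translates into a single test function, with geometric weights that make the unwanted translates negligible.

**The space.** Fix $B=\lceil2\log(100/\eta)\rceil\ge10$. A *level* is a number $\Lambda=2^{-i}\in(\eta,1]$ with $i$ an integer. At level $\Lambda$ we use the coordinate $\xi=-x/\Lambda$. Let $\omega(\xi)=\min(1,\max(0,\xi))$, and for $b<b'$ define the window
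$$\chi_{b,b'}(\xi)=\omega(\xi-b)-\omega(\xi-b').$$
It takes values in $[0,1]$ and is supported on $[b,b'+1]$. We use two kinds of *pieces*.

- A *central piece* has width $W=B$. It is $\chi_{b,b+4B}$ times a polynomial of degree at most $24B$, where $b\in B\mathbb Z$.
- A *tail piece* has width $W=2^jB\le1/\Lambda$ for some $j\ge0$. It is $\chi_{b,b'}(\xi)\psi(\xi-b)$, where $b\in W\mathbb Z$, $b'-b\in\{W,2W\}$ and $\psi\in\mathcal G(3W,\Delta_W)$. Here $\Delta_W=\eta W/(24\Lambda)\le W$.

The *fold* of a piece $f$ of width $W$ is
$$\Pi f(\xi)=\sum_{m\in\mathbb Z}e^{mL/4}f(\xi-mL),\qquad L=256W.$$
This sum is locally finite. Let $E$ be spanned by the polynomials of degree at most $24B$ and the folds of all pieces at all levels, viewed as functions of $x\in[0,1]$.

**Dimension.** Translating a piece by $L$ multiplies its fold by a constant. So only 256 values of $b$ are needed for each width. The polynomials and central pieces contribute $O(B\log(2/\eta))=O(\eta^{-1/4})$ in total.

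For tail pieces, the minimum in Lemma 4 is at most each of $\Delta^{-1/6}$ and $\Delta^{-1/3}$. Summing over the dyadic widths $W\le1/\Lambda$, level $\Lambda$ contributes at most each of
$$C\sum_WW^{1/3}(\Lambda/\eta)^{1/6}\le C(\Lambda\eta)^{-1/6},\qquad C\sum_WW^{1/6}(\Lambda/\eta)^{1/3}\le C\Lambda^{1/6}\eta^{-1/3}.$$
The smaller bound equals
$$C\eta^{-1/4}\min\big(\sqrt\eta/\Lambda,\ \Lambda/\sqrt\eta\big)^{1/6}.$$
The sum over dyadic $\Lambda$ splits into two geometric series and is $O(\eta^{-1/4})$.

**The approximant.** Fix $u\in[0,1]$ and $\lambda\ge2\eta$, and put $t=(u-x)/\lambda$ and $\kappa=\eta/\lambda$. It suffices to find $q\in E$ that satisfies (a) or (b) of Lemma 2 at each $x\in[0,1]$. Then $f_{u,\lambda}=\lambda(q-1-t)$ satisfies (A.1). If $\lambda\ge2$, Lemma 3 shows that $q=p_B(t)$ works.

Otherwise $\lambda\in[\Lambda,2\Lambda)$ for some level $\Lambda$. Set $\xi_0=-u/\Lambda$ and $w=\xi-\xi_0$. Then
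$$t=sw\ \text{ with }\ s=\Lambda/\lambda\in(1/2,1],\qquad \kappa>\frac{\eta}{2\Lambda}\ge\frac\eta2,$$
and $|w|\le1/\Lambda$ on the domain.

Let $W_j=2^jB$, and let $b_j$ be the multiple of $W_j$ in $\xi_0+[W_j,2W_j)$. Then $b_{j+1}-b_j\in\{W_j,2W_j\}$. Choose the following pieces.

- Take the central piece $\chi_{b_0-4B,b_0}\,p_B(t)$. It is supported in $|w|\le3B$.
- For each $W_j\le1/\Lambda$, take a tail piece $\chi_{b_j,b_{j+1}}(\xi)\psi_j(\xi-b_j)$. It is supported in $W_j\le w\le5W_j$, where $t\ge W_j/2$. By Lemma 4, after multiplying by a constant, we can arrange that on this support
$$|\log\psi_j(\xi-b_j)-t|\le\Delta_{W_j}\le\kappa t/6.\tag{A.2}$$

The windows telescope, and their sum is 1 at all points of the domain with $w\ge-B$. Let $q_0$ be the sum of these pieces. Let $q\in E$ be the sum of their folds.

**The unwanted translates.** A chosen piece of width $W$ is supported in $|w|\le5W$ and is bounded by $e^{10W}$. At a given $w$, at most one of its translates is nonzero. If that translate has $m\ne0$, then $|w|\ge251W$ and $mL\le w+5W$. Its contribution is therefore at most
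$$e^{w/4+5W/4+10W}\le e^{w/4+|w|/16}$$
in absolute value. When $|w|\ge251B$, at most $2+\log_2|w|\le e^{|w|/16}$ chosen pieces have $251W\le|w|$. Hence
$$|q-q_0|\le e^{w/4+|w|/8}\,\mathbf 1\{|w|\ge251B\}.\tag{A.3}$$

**Verification.** If $|w|\le B$, then $q=p_B(t)$, and (a) holds by Lemma 3.

If $w<-B$, then $t<-B/2$, and only the central piece contributes to $q_0$. By Lemma 3 and (A.3),
$$|q-e^t|\le e^t+e^{-21B}+e^{-31B}\le3\eta/100\le\kappa/14.$$
So (a) holds.

If $w>B$, then $t\ge3$. On the central window, $|\log p_B(t)-t|\le2e^{-B}\le\kappa t/6$. Together with (A.2), this shows that $q_0$ is a convex combination of numbers in $[e^{t-\kappa t/6},e^{t+\kappa t/6}]$. In particular, $q_0\ge e^{11t/12}\ge e^{11w/24}$. By (A.3),
$$|q/q_0-1|\le e^{-w/12}\,\mathbf 1\{w\ge251B\}\le e^{-B}.$$
Thus $|\log q-t|\le\kappa t/6+2e^{-B}\le\kappa t/3$, and (b) holds. ∎

## B Proof of Theorem 1(ii)

We first measure how much the backup changes when rare outcomes are perturbed. We then choose a perturbation that the lift cannot detect and embed it in an MDP.

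**Lemma 5.** *Let $x_j$ be finitely many distinct points of $[0,1/4]$. Let $\theta\ge16\max(1,\delta)$ and $b\in(0,1]$. Suppose $w_j>0$, $|\nu_j|\le w_j$, $\sum_j\nu_j=0$, and*
$$\sum_j\nu_je^{-\theta x_j}\le-b\sum_jw_je^{-\theta x_j}.$$
*Then there is $\tau>0$ with $\tau\sum_jw_j<1$ such that the laws*
$$P_y=\tau\sum_jw_j\langle x_j\rangle+\Big(1-\tau\sum_jw_j\Big)\langle y\rangle,\qquad P'_y=P_y+\tau\sum_j\nu_j\langle x_j\rangle$$
*satisfy $0\le\frac12-\rho(P_{1/2})\le4\delta/\theta$ and*
$$\rho(P'_{1/2+\Delta})\ge\rho(P_{1/2})+\Delta+\frac{b\delta}{\theta^2}\qquad\text{for }0\le\Delta\le\frac b{2\theta}.$$

*Proof.* We construct the worst-case law first. For $q\in(0,1/2]$, let $Q$ put mass $1-q$ at $1/2$ and spread mass $q$ over the $x_j$ in proportion to $w_je^{-\theta x_j}$. Define $u$ and $P$ by
$$e^{\theta u}=\mathbb E_Qe^{\theta Y},\qquad \frac{dP}{dQ}=e^{\theta(Y-u)}.$$
Then $P$ has the form $P_{1/2}$, and
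$$D_{\rm KL}(Q\|P)=\theta(u-\mathbb E_QY)=\log\mathbb E_Qe^{\theta(Y-1/2)}+\theta\,\mathbb E_Q(\tfrac12-Y).$$
This quantity is continuous in $q$. It is at most $\theta q/2$ and at least $\log(1-q)+\theta q/4\ge\theta q/8$. So it equals $\delta$ for some $q\le1/2$, and this $q$ lies in $[2\delta/\theta,8\delta/\theta]$.

For this $q$, the law $Q$ is feasible and $J_P(u,1/\theta)=u-\delta/\theta=\mathbb E_QY$. Therefore $\rho(P)=\mathbb E_QY\in[\frac12-\frac q2,\frac12]$, which is the first claim.

For the second claim, the hypothesis on $\nu$ gives
$$\mathbb E_{P'_{1/2+\Delta}}e^{\theta(u+\Delta-Y)}\le1-q+e^{\theta\Delta}(1-b)q\le1-bq/2,$$
where we used $e^{b/2}(1-b)\le1-b/2$. Evaluating (2.2) at $(u+\Delta,1/\theta)$ gives the lower bound $\rho(P)+\Delta+bq/(2\theta)$. Since $q\ge2\delta/\theta$, the claim follows. ∎

**An undetectable perturbation.** Fix a lift of finite error. Put $n=k+2$ and
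$$x_j=\frac j{4n},\qquad w_j=e^{-2j^2+8nj},\qquad j=1,\dots,n.$$
The one-state MDP with reward $x_j$ has robust value $Hx_j$. Since the error is finite, it also has a lifted fixed point $y_j$. The $k+1$ linear equations
$$\sum_j\nu_j=0,\qquad\sum_j\nu_j\Phi(y_j)=0\tag{B.1}$$
have a nonzero solution. Let $i$ maximize $|\nu_j|/w_j$, and scale $\nu$ so that $\nu_i=-w_i$. Then $|\nu_j|\le w_j$ for all $j$.

Choose $\theta=16n(2n-i)\in[16n^2,32n^2]$. By hypothesis, $\theta\ge16\delta H$. With this choice, $w_je^{-\theta x_j}$ is proportional to $e^{-2(j-i)^2}$. Since $\sum_{m\ne0}e^{-2m^2}<0.3$ and $0.7/1.3>1/2$, Lemma 5 applies with $b=1/2$.

**Two MDPs with a common lifted fixed point.** Set
$$r_0=\tfrac12+\gamma H\big(\tfrac12-\rho(P_{1/2})\big)\in[\tfrac12,\tfrac34].$$
The MDP $M_N$ has a single action. It has absorbing states $1,\dots,n$ with rewards $x_j$, and further states $o_1,\dots,o_N$ with reward $r_0$. Let $o_0$ denote absorbing state 1. From $o_m$, the chain moves to state $j$ with probability $\tau w_j$, and to $o_{m-1}$ with the remaining probability. The MDP $M'_N$ uses $\tau(w_j+\nu_j)$ in place of $\tau w_j$.

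Set $U(j)=y_j$, and define $U(o_1),\dots,U(o_N)$ successively by the lifted Bellman equation of $M_N$. By (B.1), $U$ is a lifted fixed point of both MDPs.

**Their robust values differ.** In $M_N$, the numbers $Q^*(o_m)/H$ are successive iterates of the monotone $\gamma$-contraction
$$y\mapsto(1-\gamma)r_0+\gamma\rho(P_y).$$
Its fixed point is $1/2$ by the choice of $r_0$.

Let $\Delta=\gamma\delta H/(2\theta^2)$, which is at most $1/(4\theta)$. By Lemma 5, the corresponding map for $M_N'$ sends $\frac12+\Delta$ to at least
$$\tfrac12+\gamma\Delta+\frac{\gamma\delta}{2\theta^2}=\tfrac12+\Delta .$$
Its fixed point is therefore at least $\frac12+\Delta$. As $N\to\infty$, the gap between the two robust values at $o_N$ converges to a limit of at least $H\Delta$. Since $U(o_N)$ is common to both MDPs, the error of the lift is at least
$$\frac{H\Delta}2=\frac{\gamma\delta H^2}{4\theta^2}\ge\frac{\gamma\delta H^2}{(8n)^4}.$$

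**The number of statistics.** If $(k+2)^2<\delta H$, pad the lift with zeros to dimension $k'$, where $k'+2=\lceil\sqrt{\delta H}\rceil\le2\sqrt{\delta H}$. The bound just proved gives $\mathcal E_k\ge\gamma/(2^{16}\delta)>\varepsilon$. So $\mathcal E_k\le\varepsilon$ forces $(k+2)^2\ge\delta H$, and hence $8(k+2)\ge(\gamma\delta H^2/\varepsilon)^{1/4}$. Part (i) gives the matching upper bound on $k$. ∎

## C Proof of Theorem 2

### C.1 Moments

**Upper bound.** Take $B=\lceil10/\eta\rceil$ in Lemma 3. Then $|t|\le1/(2\eta)\le3B$ whenever $\lambda\ge2\eta$. So the polynomials of degree at most $24B$ are $\eta$-adequate. Apply Lemma 1 with $\eta$ of order $1/k$, using the quadratics when $k<240$.

**Lower bound.** Let $a_j=\frac12+\frac j{2k}$ for $0\le j\le k$. Lagrange interpolation gives coefficients $l_j$ with $p(0)=\sum_jl_jp(a_j)$ for all polynomials $p$ of degree at most $k$. They satisfy
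$$\sum_j|l_j|\le\sum_j\frac{(2k)^k}{j!\,(k-j)!}=\frac{(4k)^k}{k!}\le e^{3k}.$$
Put $q=\delta/(12k)$ and $\tau=qe^{-12k}$. Complete the two measures
$$\tau\sum_jl_j^+\langle a_j\rangle\qquad\text{and}\qquad\tau\langle0\rangle+\tau\sum_jl_j^-\langle a_j\rangle$$
to laws $P$ and $P'$ by adding mass at 1. These laws have the same first $k$ moments.

The divergence of Bernoulli$(q)$ from Bernoulli$(\tau)$ is at most $q\log(q/\tau)=\delta$. By monotonicity, $\rho(P')\le1-q$. On the other hand, with $\lambda=1/(18k)$,
$$\rho(P)\ge J_P(1,\lambda)\ge1-\delta\lambda-\lambda\tau e^{3k}e^{9k}\ge1-\tfrac{13}{18}q.$$
The gap exceeds $q/4$. So every decoder errs by at least $\delta/(96k)$ on one of the two laws.

### C.2 Equivariant Lifts

**Upper bound and contraction.** For an integer $K\ge1$, put $\eta=K^{-2}$, $B=10K$ and $\lambda_i=i\eta$ for $1\le i\le2K$. Let $\Phi$ consist of $y,\dots,y^{24B}$ and the functions $e^{-y/\lambda_i}$. Its dimension is $242K$. Let $F(P\Phi)$ be the larger of
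$$\max_i\big\{-\lambda_i\log\mathbb E_Pe^{-Y/\lambda_i}-\delta\lambda_i\big\}$$
and
$$\sup_{\lambda\ge2/K,\ u\in\mathbb R}\Big\{u-\lambda\Big(\mathbb E_P\,p_B\Big(\frac{u-Y}\lambda\Big)-1\Big)-\delta(\lambda+\eta)\Big\}.\tag{C.1}$$
Both expressions are equivariant and depend only on $P\Phi$.

Even-degree Taylor polynomials of the exponential are positive on $\mathbb R$. Hence $p_B(t)-1-t$ is convex, with minimum 0 at $t=0$. It follows that (C.1) is finite, and that its optimal $u$ lies in the convex hull of the support.

Let $P$ be a law on $[0,1]$. Lemmas 2 and 3 give $F(P\Phi)\le\rho(P)$. A dual variable $\lambda_0>2/K$ is matched in (C.1) by $\lambda=\lambda_0+\eta$, at a loss of at most $2\delta\eta$. A dual variable $\lambda_0\le2/K$ can be rounded up to some $\lambda_i$, at a loss of at most $\delta\eta$. So $\mathrm{err}(\Phi,F)\le2\delta/K^2$.

Now suppose $Y$ and $Y'$ take values in $[0,1]$, and $Y\le Y'+a$ with $0\le a\le1$. For $u\in[0,1]$ and $\lambda\ge2/K$,
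$$-K\le(u-a-Y')/\lambda\le(u-Y)/\lambda\le K.$$
The polynomial $p_B$ is increasing on $[-K,K]$. Replacing $u$ by $u-a$ shows that (C.1) decreases by at most $a$ when $Y$ is replaced by $Y'$. The same holds for the exponential terms. Thus the functional is monotone and nonexpansive. Clipping its input and output to $[0,1]$ and rescaling by $H$ gives a monotone $\gamma$-contraction. By the argument in Appendix A.1, its error is at most $2\gamma\delta H^2/K^2$. No bound on $\delta$ was used.

For $2\le k<242$, use (C.1) alone with $K=\eta=1$ and $1+t+t^2/2$ in place of $p_B$. This polynomial is increasing on $[-1,1]$, and the backup error is at most $3\delta$ as in Lemma 1. This last case resembles the monotone variance bonus of Zhang et al. (2021).

**Lower bound.** Fix an equivariant lift. Put $n=k+2$ and $d=1/(8n)$. Identify a real polynomial $\sum_ja_j\zeta^j$ with the signed measure $\sum_ja_j\langle jd\rangle$. As in (B.1), some nonzero polynomial of degree less than $n$ annihilates both 1 and $\Phi$. Let $\zeta_1,\dots,\zeta_m$ be its nonzero roots, with multiplicity. One of them is 1.

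Put $p=\prod_i(\zeta-\zeta_i)$. By equivariance, $F(P\Phi)$ is unchanged when a multiple of any translate of $p$ is added to $P$, provided the result is a law.

Write $|\zeta_i|=e^{-ds_i}$, and set $L=\log(2n+1)$ and $K=32nL^2$. Remove from $[K,2K]$ the points within $K/(4n)$ of some $s_i$. The remaining set has length at least $K/2$, and each function $1/|\theta-s_i|$ has integral at most $2L$ over it. So some $\theta\in[K,2K]$ satisfies
$$\sum_i\frac1{|\theta-s_i|}\le\frac{4nL}K=\frac1{8L}.$$
Define
$$l_i=\Big\lceil\frac L{d|\theta-s_i|}\Big\rceil,\qquad a(\zeta)=\prod_i\big(\zeta^{l_i}-\zeta_i^{l_i}\big)=\sum_{j=0}^Ma_j\zeta^j.$$
Conjugate roots have equal $l_i$, so $a$ is real. It is divisible by $p$, it vanishes at 1, and $dM\le nd+1/8=1/4$.

Evaluate $a$ at $\zeta=e^{-\theta d}$. The moduli of the two terms in each factor have ratio at least $e^L=2n+1$. With $A=\sum_j|a_j|\zeta^j$, it follows that
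$$|a(\zeta)|\ge\Big(\frac n{n+1}\Big)^nA\ge A/e.$$
Apply Lemma 5 with $x_j=jd$, $w_j=|a_j|+A\zeta^{-j}/(M+1)$ and $\nu_j=\pm a_j$, choosing the common sign so that $\sum_j\nu_j\zeta^j<0$. Since $\sum_jw_j\zeta^j=2A$, we may take $b=1/6$. With $\Delta=0$, we obtain two laws whose robust values differ by at least $\delta/(24K^2)$.

Both laws give positive mass to every $x_j$. Their difference is a linear combination of translates of $p$ supported on these points. We can therefore pass from one law to the other by finitely many small multiples of such translates, keeping all masses positive. So the lift gives both laws the same value, and $\mathrm{err}(\Phi,F)\ge\delta/(48K^2)$. ∎

## D Proof of Theorem 3

Write $\beta=\sqrt{2\delta}$.

**Uniqueness.** The condition in (i) is $\gamma\sqrt{1+\beta^2}<1$. For two inputs $U$ and $U'$, let $Y=v[U](X)-v[U'](X)$ with $X\sim P_0(\cdot|z)$. The triangle inequality for standard deviations and the Cauchy–Schwarz inequality give
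$$|\mathcal R[U](z)-\mathcal R[U'](z)|\le\gamma\big(|\mathbb EY|+\beta\sqrt{\operatorname{Var}Y}\big)\le\gamma\sqrt{1+\beta^2}\,\sqrt{\mathbb EY^2}.$$
Since $|Y|\le\|U-U'\|_\infty$, the operator is a contraction.

Conversely, suppose $\gamma\sqrt{1+\beta^2}\ge1$. By the intermediate value theorem, some $t\in(0,1)$ satisfies $\gamma(t+\beta\sqrt{1-t^2})=1$. Take one action and four states $(i,j)\in\{\pm1\}^2$, with reward $(1-j)/2$. From $(i,j)$, draw a sign $j'$ with mean $t$ and move to $(ij',j')$.

For $|a|\le1/2$, let $U_a(i,j)=ai-j/2$. The next value is $(ai-\frac12)j'$, and $ai-\frac12\le0$. Therefore
$$\mathcal R[U_a](i,j)=\tfrac{1-j}2+\gamma\big(ai-\tfrac12\big)\big(t+\beta\sqrt{1-t^2}\big)=U_a(i,j).$$
This MDP has a continuum of fixed points.

**Existence.** Let
$$m=\max_{0\le p\le1}\big\{p+\beta\sqrt{p(1-p)}\big\}=\tfrac12\big(1+\sqrt{1+\beta^2}\big).$$
The condition in (ii) is $\gamma m<1$. A variable in $[0,1]$ with mean $p$ has variance at most $p(1-p)$. Hence every $Y$ with values in $[H-d,H]$ satisfies
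$$H-md\le\mathbb EY-\beta\sqrt{\operatorname{Var}Y}\le H.$$
For $d=1/(1-\gamma m)$, we have $\gamma(H-md)=H-d$. So $\mathcal R$ maps $[H-d,H]^{\mathcal Z}$ continuously into itself and has a fixed point.

Conversely, suppose $\gamma m\ge1$, and let $p$ attain the maximum. Let state 1 be absorbing with reward 1. Let state 0 have reward 0, stay in place with probability $p$, and otherwise move to state 1. A fixed point must have $U(1)=H$. Then $W=H-U(0)$ must solve
$$W=1+\gamma\big(pW+\beta\sqrt{p(1-p)}\,|W|\big).$$
If $W\ge0$, the right side is at least $1+W$. If $W<0$, it is at least $1+\gamma pW>W$. So no fixed point exists. ∎

## E Proof of Theorem 4

We bound the sampling error at the fixed function $V^*=v[Q^*]$. We then propagate that bound across epochs.

**Sampling error.** Let $\widehat P\ll P$ be laws on $[0,1]$, and put $a=\|d\widehat P/dP-1\|_\infty$. We claim that
$$|\rho(\widehat P)-\rho(P)|\le3a.\tag{E.1}$$
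This is immediate if $a>1/2$. Otherwise, compare the brackets in (2.1). For $\lambda\le1$, the ratio of the two expectations lies in $[1-a,1+a]$, so the brackets differ by at most $2a$. For $\lambda>1$, both expectations are at least $1/e$, and they differ by $|(\widehat P-P)(e^{-Y/\lambda}-1)|\le a/\lambda$. The brackets then differ by at most $ea$.

By the strong Markov property, the successors of a pair $z$ observed from the start of epoch $i$ onward are i.i.d. with law $P_0(\cdot|z)$. Let $\widehat P_{i,z,m}$ be the empirical law of $V^*$ at the first $m$ of them. Define
$$\xi_i=\max_z\ \sup_{m\ge g^i}\big|\rho(\widehat P_{i,z,m})-\rho(P_z[Q^*])\big|.$$
Empirical frequencies are reverse martingales. Doob's $L^2$ inequality and (E.1), rescaled to $[0,H]$, give
$$\mathbb E\xi_i\le6Hg^{-i/2}\sum_{z,s:\,P_0(s|z)>0}P_0(s|z)^{-1/2}.\tag{E.2}$$

**Recursion over epochs.** All iterates lie in $[0,H]^{\mathcal Z}$. Let $d_j\le H$ be the maximum of $D(U)$ over the iterates held during epoch $j$, including the initial one.

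Fix $j\ge3$ and an entry $U(z)$ of such an iterate. It was last written in epoch $j-1$ or $j$. It therefore equals $r(z)+\gamma F(P\Phi)$, where $P$ is the empirical law of the first $m\ge g^i$ targets for $z$ since the start of some epoch $i\in\{j-2,j-1\}$.

Put $d=\max(d_j,d_{j-1},d_{j-2})$. The target computed at a successor $x$ lies in $[V^*(x)-\varepsilon_k-d,\ V^*(x)+d]$. By monotonicity and translation equivariance of $\rho$,
$$\rho(P_z[Q^*])-\xi_i-\varepsilon_k-d\le\rho(P)\le\rho(P_z[Q^*])+\xi_i+d.$$
Now apply (3.1), noting that $\gamma C\delta H/k^4=(1-\gamma)\varepsilon_k$. This gives
$$d_j\le\gamma\max(d_j,d_{j-1},d_{j-2})+\xi_{j-1}+\xi_{j-2}.$$

Set $\beta=\gamma g<1$, $D_j=g^{j/2}d_j$ and $\Xi_j=g^{j/2}(\xi_{j-1}+\xi_{j-2})/(1-\beta)$. Distinguishing whether $D_j$ is the largest of $D_j,D_{j-1},D_{j-2}$ yields
$$D_j\le\beta\max(D_{j-1},D_{j-2})+\Xi_j .$$
By induction,
$$D_j\le gH\beta^{(j-2)/2}+\sum_{i=3}^j\beta^{(j-i)/2}\,\Xi_i .$$
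Together with (E.2), this gives $\mathbb Ed_j\le K_1g^{-j/2}$, where $K_1$ is independent of $k$ and $\delta$. Hence $\sum_jd_j<\infty$ almost surely. Every epoch ends almost surely, so $D(U_n)\to0$ almost surely.

**Rate in the number of transitions.** An irreducible finite chain has finite expected cover time from every starting point. So the first $j$ epochs have expected total length at most $K_2g^j$, where $K_2$ is independent of $k$ and $\delta$.

Fix $\alpha\in(0,1)$. For large $n$, let $j_0$ be the largest $j$ with $K_2g^j\le\alpha n$. By Markov's inequality, step $n$ occurs after epoch $j_0$ with probability at least $1-\alpha$. On that event, $D(U_n)\le\sum_{j>j_0}d_j$. This sum has expectation $O((\alpha n)^{-1/2})$. A second application of Markov's inequality gives $D(U_n)=O_P(n^{-1/2})$, uniformly in $k$ and $\delta$. ∎
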